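# A Universal Constant for Online Kronecker Preconditioning of Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive gradient method is usually judged against the best preconditioner, chosen in hindsight, from a structured family. Such guarantees are known when the family comes from a matrix algebra. Kronecker products, the family behind Shampoo, are not of this kind, and the known analysis fails for them. We prove that the guarantee is nevertheless attainable. For tensors of any order and any dimensions, we give a deterministic online algorithm whose regret is at most a universal constant times the bound of the best trace-normalized Kronecker product. The domain enters only through its diameter in the tensor spectral norm. The algorithm uses an increasing sequence of *sums* of Kronecker products. We also show that an increasing sequence of single Kronecker products must lose a factor exponential in the order in the standard regret bound.

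## 1 Introduction

Adaptive gradient methods learn a preconditioner from the gradients they observe (Duchi et al., 2011; McMahan and Streeter, 2010). For matrix and tensor parameters, a common choice is a Kronecker product with one factor per mode (Martens and Grosse, 2015; Gupta et al., 2018). One would like such a method to perform nearly as well as if the best factors had been known in advance.

Gupta et al. (2017) formalized this goal for a general cone $\mathcal H$ of preconditioners. Their algorithm, AdaReg, uses the element of $\mathcal H$ that is best for the gradients $g_t$ seen so far. Xie et al. (2025) proved that when $\mathcal H$ is the positive part of a matrix algebra, its regret is at most a constant times

$$R_{\mathcal H}\Big(\inf_{H\in\mathcal H,\ \operatorname{tr}H=1}\ \sum_{t=1}^T g_t^\top H^{-1}g_t\Big)^{1/2}.\tag{1}$$

Here $R_{\mathcal H}$ is the diameter of the domain in the norm $\sup\{(x^\top Hx)^{1/2}:H\in\mathcal H,\ \operatorname{tr}H=1\}$. Their proof needs the preconditioners to increase over time. They show by example that this fails for Kronecker products, so their theorem does not cover that cone.

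For matrices, one-sided Shampoo already achieves (1) for the Kronecker cone. From order three onward, $R_{\mathcal H}$ is the diameter in the tensor spectral norm. The existing bounds in Table 1 use the Frobenius norm or the operator norm of an unfolding, and both can be exponentially larger. This leaves the following question.

*Can an online algorithm attain (1) for Kronecker products, with a constant independent of the dimensions and of the order?*

Theorem 3.1 and Corollary 3.2 show that it can.

**Table 1.** Regret guarantees, up to universal constants. $R_F$, $R_{\rm op}$ and $R_\sigma$ are diameters in the Frobenius, operator and tensor spectral norms. $\Sigma_i$ is the accumulated mode-$i$ Gram matrix, and $\bar r$ is the geometric mean of bounds on the mode ranks of the gradients.

| Work | Competes with | Regret |
|---|---|---|
| Duchi et al. (2011) | all preconditioners | $R_F\operatorname{tr}(\sum_t g_tg_t^\top)^{1/2}$ |
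| Gupta et al. (2018) | the product $\bigotimes_i\Sigma_i^{1/(2k)}$ | $R_F\sqrt{\bar r}\,\prod_i\operatorname{tr}\Sigma_i^{1/(2k)}$ |
| Xie et al. (2025); An et al. (2025) | all $P\otimes I$ | $R_{\rm op}\operatorname{tr}\Sigma_1^{1/2}$ |
| Corollary 3.2 | all $P_1\otimes\cdots\otimes P_k\otimes I$ | $R_\sigma\sqrt{F_T^*}$, see (2) |

### 1.1 Contributions

- We construct increasing preconditioners that compete with the best Kronecker product within a **universal constant** (Theorem 3.1). This yields (1) at every order (Corollary 3.2).
- We obtain a data-dependent regret bound for bounded homogeneous polynomials whose constant does not depend on the degree (Corollary 3.3).
- We show that increasing preconditioners that are themselves Kronecker products of $k$ factors lose a factor $e^{\Omega(k)}$ in the standard bound (Theorem 3.4).

### 1.2 Related Work

**Structured Preconditioners.** The closest work is Xie et al. (2025), from which we take the benchmark (1). The one-sided bound was obtained concurrently by An et al. (2025). Jiang et al. (2026) attain it for matrices without quadratic projections.

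**Kronecker Estimation.** Geodesic convexity of Kronecker models is known from covariance estimation (Wiesel, 2012). We update each factor with the gradient whitened by the other factors, as in KL-Shampoo (Lin et al., 2025). Our tangent inequality is written in terms of the relative operator entropy of Fujii and Kamei (1989).

**Chaining.** Our covering argument adapts the idea of chaining with truncation at each scale (Ossiander, 1987). The anchors in Section 4 are matrix versions of the play operator (Krasnosel'skii and Pokrovskii, 1989). Counting their resets with a quadratic potential parallels jump counting for martingales (Lépingle, 1976).

## 2 Notation and Problem Setup

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and use $\preceq$ for the positive semidefinite (PSD) order. Scalar functions act on symmetric matrices through their eigenvalues. A *density* is a positive definite matrix of trace one.

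Fix $d_1,\dots,d_k$ and let $N=\prod_i d_i$. For a tuple $P=(P_1,\dots,P_k)$ with $P_i\in\mathbb R^{d_i\times d_i}$, put $P^\otimes=P_1\otimes\cdots\otimes P_k$. Let $\mathcal D$ be the set of tuples of densities.

### 2.1 Online Convex Optimization

The domain is a compact convex set $\mathcal X\subset\mathbb R^{N\times m}$. The case $m=1$ gives tensors of order $k$, and $m>1$ adds a mode that is not preconditioned. In round $t$ the learner plays $X_t\in\mathcal X$, suffers a convex loss $\mathcal L_t(X_t)$, and sees a subgradient $G_t$. Rounds with $G_t=0$ are skipped. The regret is

$$\operatorname{Reg}_T=\sum_{t\le T}\mathcal L_t(X_t)-\min_{X\in\mathcal X}\sum_{t\le T}\mathcal L_t(X).$$

The benchmark is

$$F_t(P)=\sum_{s\le t}\big\langle G_sG_s^\top,(P^\otimes)^{-1}\big\rangle,\qquad F_t^*=\inf_{P\in\mathcal D}F_t(P).\tag{2}$$

Since $P^\otimes\preceq I$, we have $F_t^*>0$.

### 2.2 Separable Matrices

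Let $R_\sigma>0$ be the diameter of $\mathcal X$ in the spectral norm

$$\|X\|_\sigma=\max_{\|v_i\|_2=1}\|X^\top(v_1\otimes\cdots\otimes v_k)\|_2 .$$

A matrix is *separable* if it is a finite sum of Kronecker products of PSD factors. Diagonalizing the factors gives

$$\langle X,HX\rangle\le\|X\|_\sigma^2\operatorname{tr}H\qquad\text{for separable }H.\tag{3}$$

If $0\preceq Z_i\preceq Z_i'$ for all $i$, then $Z'^\otimes-Z^\otimes$ is separable, as one sees by changing one factor at a time.

## 3 Kronecker Preconditioning at Every Order

We now state the main result.

**Theorem 3.1.** *There is a universal constant $\kappa$ with the following property. For all $k,d_1,\dots,d_k,m$, a deterministic algorithm computes $H_t\succ0$ from $G_1,\dots,G_t$ such that every increment $H_t-H_{t-1}$ is separable, where $H_0=0$. For every gradient sequence and every $T$,*

$$\operatorname{tr}H_T+\sum_{t=1}^T\langle G_t,H_t^{-1}G_t\rangle\le\kappa\sqrt{F_T^*}.$$

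The algorithm and the proof appear in Section 4, and the supporting lemmas are proved in Appendix B. The regret bound follows by the usual mirror descent argument.

**Corollary 3.2.** *Let $\|X\|_H^2=\langle X,HX\rangle$ and*

$$X_{t+1}=\arg\min_{X\in\mathcal X}\ R_\sigma\langle G_t,X\rangle+\tfrac12\|X-X_t\|_{H_t}^2.$$

*Then $\operatorname{Reg}_T\le\frac\kappa2R_\sigma\sqrt{F_T^*}$ for every $T$.*

*Proof.* For $X\in\mathcal X$, the optimality of $X_{t+1}$ gives

$$2R_\sigma\langle G_t,X_t-X\rangle\le\|X_t-X\|_{H_t}^2-\|X_{t+1}-X\|_{H_t}^2+R_\sigma^2\langle G_t,H_t^{-1}G_t\rangle.$$

The first two terms on the right sum to at most $\sum_t\|X_t-X\|^2_{H_t-H_{t-1}}$. By (3), this is at most $R_\sigma^2\operatorname{tr}H_T$. Now apply Theorem 3.1. ∎

Large orders arise naturally in polynomial regression.

**Corollary 3.3.** *Consider online prediction from features $x_t\in\mathbb R^d$ with convex $1$-Lipschitz losses. Against homogeneous polynomials of degree $k+1$ that are bounded by one on the unit ball, one can achieve*

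$$\operatorname{Reg}_T\le\kappa\inf_{P\succ0,\ \operatorname{tr}P=1}\Big(\sum_{t\le T}\|x_t\|_2^2\,(x_t^\top P^{-1}x_t)^k\Big)^{1/2}.$$

*Proof.* The spectral norm of a symmetric tensor equals the maximum absolute value of its polynomial on the unit ball (Banach, 1938). Hence $R_\sigma=2$. Apply Corollary 3.2 with $m=d$. Each $G_t$ equals $x_t^{\otimes k}x_t^\top$ times a number in $[-1,1]$. ∎

The preconditioners in Theorem 3.1 cannot be single Kronecker products.

**Theorem 3.4.** *Let $d_1=\dots=d_k=2$ and $m=1$. There is a gradient sequence with the following property. If $0\prec H_1\preceq H_2\preceq\cdots$ are Kronecker products and*

$$\operatorname{tr}H_T\cdot\sum_{t\le T}\langle G_t,H_t^{-1}G_t\rangle\le\rho^2F_T^*\quad\text{for all }T,$$

*then $\rho\ge\frac45e^{k/64}$.*

The proof is in Appendix C. In comparison, Theorem 3.1 gives $\rho\le\kappa/2$ for sums of Kronecker products.

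## 4 The Algorithm

The algorithm follows a path of Kronecker products with small loss and covers that path by a growing separable matrix. Set

$$\varepsilon=10^{-6},\qquad\beta=\frac1{20k},\qquad w_\ell=2^{-\ell-2},\qquad u_\ell=4^{-\ell-1}.$$

The *levels* are $\ell=1,\dots,L$, where $L$ is the least positive integer with $u_L\le1/k$.

**Phases.** In each round, compute $\widehat P^t\in\mathcal D$ with $F_t(\widehat P^t)\le(1+\varepsilon)F_t^*$. This is a convex problem by Lemma A.1. Round $1$ opens the first phase. A phase that opens in round $t_0$ sets

$$B^0=\widehat P^{t_0},\qquad\Lambda=F_{t_0}(B^0).$$

The next phase opens in the first round with $F_t(\widehat P^t)>(1+\varepsilon)\Lambda$. For the rounds $t>t_0$ of the phase, put $M_t=G_tG_t^\top/\Lambda$.

Within a phase there is a good comparator close to $B^0$. For densities $B,P$, define

$$\delta(B,P)=\operatorname{tr}\Big[B\big(I-(B^{-1/2}PB^{-1/2})^{1/2}\big)^2\Big].$$

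**Lemma 4.1.** *For every round $t$ of the phase, $P^*=\widehat P^t$ satisfies*

$$\sum_i\delta(B_i^0,P_i^*)\le4\varepsilon,\qquad\sum_{s=t_0+1}^t\big\langle M_s,(P^{*\otimes})^{-1}\big\rangle\le2\varepsilon.$$

**Steps.** During a phase we maintain $B\in\mathcal D$ and an *anchor* tuple $A^\ell$ for each level. All of them start at $B^0$. Put

$$\chi_\ell=\sum_i\operatorname{tr}\big[(B_i-A_i^\ell)(2B_i-A_i^\ell)^{-1}(B_i-A_i^\ell)\big],\qquad q_\ell=\sum_i(\operatorname{tr}A_i^\ell-1).$$

Each level also has a clock $h_\ell$, initially zero. On receiving $M_t$, repeat the following *step* until the fractions $\lambda$ used for $M_t$ sum to one.

1. Form the *trial factors* $P_i=B_i+\sum_\ell w_\ell(B_i-A_i^\ell)$.
2. Let $f(Q)=\lambda\langle M_t,(Q^\otimes)^{-1}\rangle$ and $\Gamma_i=-\nabla_if(P)$. Take $\lambda$ as large as possible, up to the unused fraction, subject to $\Gamma_i\preceq\beta I$ for all $i$. Add the *step loss* $\gamma=f(P)$ to every clock.
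3. Solve $B_i^{-1}D_i+D_iB_i^{-1}=\Gamma_i$ and replace $B_i$ by $B_i'=(1-\operatorname{tr}D_i)B_i+D_i$.
4. Using the new $B_i$, raise every anchor:
$$A_i^\ell\leftarrow B_i^{1/2}\max\big(B_i^{-1/2}A_i^\ell B_i^{-1/2},\,1-u_\ell\big)B_i^{1/2}.$$
5. For each level with $\chi_\ell+q_\ell+h_\ell>u_\ell^2$, *reset* $A^\ell\leftarrow B$ and $h_\ell\leftarrow0$.

Item 1 extrapolates away from the anchors. In the analysis, moving away from an anchor then lowers the loss relative to the comparator. The comparator's loss is small and ours is nonnegative, so only a limited amount of movement is possible.

**Lemma 4.2.** *Each round takes finitely many steps. In each phase, the step losses sum to at most $1/6$, and level $\ell$ is reset at most $2^{7\ell+8}$ times.*

The reset bound does not involve $k$. We can therefore chain along the anchors.

**Lemma 4.3.** *In each phase, one can maintain a matrix $K$ that starts at zero, has separable increments, and dominates $P^\otimes$ for every step taken so far. It is a sum of $O(k^{7/2})$ Kronecker products, and $\operatorname{tr}K\le\kappa_0$ for a universal constant $\kappa_0$.*

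*Proof of Theorem 3.1.* After processing round $t$, set

$$H_t=\sum_{\text{phases so far}}\sqrt\Lambda\,\big((B^0)^\otimes+K\big),$$

using the latest $K$ of each phase. This matrix is positive definite, and its increments are separable.

A phase contributes at most $(1+\kappa_0)\sqrt\Lambda$ to the trace. Its opening round contributes at most $F_{t_0}(B^0)/\sqrt\Lambda=\sqrt\Lambda$ to the sum. In any later round, $\langle G_t,H_t^{-1}G_t\rangle\le\sqrt\Lambda\langle M_t,K^{-1}\rangle$. By Lemma 4.3, $\langle M_t,K^{-1}\rangle$ is at most the total step loss of that round. Lemma 4.2 therefore bounds the whole contribution of the phase by $(3+\kappa_0)\sqrt\Lambda$.

Successive values of $\Lambda$ grow by a factor of at least $1+\varepsilon$, and the last is at most $(1+\varepsilon)F_T^*$. Summing the geometric series completes the proof. ∎

## 5 Discussion

**Comparison with Shampoo.** For $m=1$, Gupta et al. (2018) prove $\sum_tg_tg_t^\top\preceq\bar r\bigotimes_i\Sigma_i^{1/k}$, where each $\Sigma_i$ includes a positive multiple of the identity. Taking $P_i\propto\Sigma_i^{1/(2k)}$ in (2) gives

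$$\sqrt{F_T^*}\le\sqrt{\bar r}\,\prod_i\operatorname{tr}\Sigma_i^{1/(2k)}.$$

Since $R_\sigma\le R_F$, our guarantee is never worse than theirs by more than a universal constant.

**The Gap Can Be Exponential.** Let $\mathcal X$ be the unit spectral ball of $(\mathbb R^d)^{\otimes k}$, and let $G_t=\pm v_1\otimes\cdots\otimes v_k$ for unknown unit vectors $v_i$. Then $F_T^*=T$, so our bound is $O(\sqrt T)$.

Now fix any unfolding. Pair up the modes on each side, place an identity matrix on each pair, and place a unit vector on each leftover mode. The resulting tensor has spectral norm one, while its unfolding has operator norm at least $d^{(k-2)/4}$. The first three guarantees in Table 1 are thus at least $d^{(k-2)/4}\sqrt T$, whichever unfolding is used.

**Limitations.** The constant $\kappa$ from our proof is very large, and we do not propose the algorithm as a practical optimizer. Each round requires a convex program and a projection onto $\mathcal X$. The benchmark is the trace-normalized bound (1), which need not be the best possible bound for a particular domain. Finally, Theorem 3.4 and the comparisons above concern guarantees. They are not lower bounds on the actual regret of Shampoo.

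## 6 Conclusion

We proved that the best-in-hindsight guarantee known for matrix algebras is attainable for Kronecker products, with one constant for all orders and dimensions. Increasing sums of Kronecker products achieve it, while increasing single products lose an exponential factor in the same bound. It remains open whether one can also compete with the best separable preconditioner, and whether a simple algorithm achieves a small constant.

## A Matrix Analysis Background

For $B,U\succ0$, put $E=U-B$ and $C=B+\theta E$. Define

$$S(B|U)=B^{1/2}\log(B^{-1/2}UB^{-1/2})B^{1/2}$$

and, whenever $C\succ0$,

$$S_\theta(B|U)=E-\theta EC^{-1}E=BC^{-1}E.$$

The map $S_\theta$ commutes with simultaneous congruence of $B$ and $U$. Moreover, $S_\theta(I|I+x)=p_\theta(x)$, where $p_\theta(x)=x/(1+\theta x)$. Since $\log(1+x)=\int_0^1p_\theta(x)\,d\theta$ and $p_\theta$ decreases in $\theta$,

$$S(B|U)\preceq2\int_0^{1/2}S_\theta(B|U)\,d\theta.\tag{4}$$We write $\mathbb E_\theta$ for the uniform average over $\theta\in[0,1/4]$.

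**Lemma A.1.** *Let $M\succeq0$, $f(P)=\langle M,(P^\otimes)^{-1}\rangle$ and $\Gamma_i=-\nabla_if(P)$. Then $\Gamma_i\succeq0$ and $\langle\Gamma_i,P_i\rangle=f(P)$. For $U_i\succ0$ and $z_i=P_i^{-1/2}U_iP_i^{-1/2}$, the function $f$ is convex along $P_i(s)=P_i^{1/2}z_i^sP_i^{1/2}$, and*

$$f(P)-f(U)\le\sum_i\langle\Gamma_i,S(P_i|U_i)\rangle.$$

*In particular, $f$ is convex.*

*Proof.* The function $f$ is decreasing and homogeneous of degree $-1$ in each factor, which gives the first two claims. With $\widetilde M=(P^\otimes)^{-1/2}M(P^\otimes)^{-1/2}$, we have $f(P(s))=\langle\widetilde M,(z^\otimes)^{-s}\rangle$. This is a nonnegative combination of exponentials in $s$. Its tangent at $s=0$ gives the inequality. Ordinary convexity follows from $S(P_i|U_i)\preceq U_i-P_i$. ∎

The next lemma separates the comparator from the extrapolation.

**Lemma A.2.** *Let $B,U\succ0$ and $\pm V\preceq B/12$. Then*

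$$S(B+V|U)\preceq\mathbb E_\theta S_\theta(B|U)-V+2VB^{-1}V.$$

*Proof.* By congruence, assume $B=I$. Fix $\theta\in[0,1/2]$ and put

$$x=U-I,\qquad p=p_\theta(x),\qquad E=x-V,\qquad C=I+\theta x+(1-\theta)V\succ0.$$

Expanding $(E-pC)C^{-1}(E-Cp)\succeq0$ gives

$$EC^{-1}E\succeq px-pV-Vp-(1-\theta)pVp.$$

Since $x-\theta px=p$, it follows that

$$\begin{aligned}S_\theta(I+V|U)&\preceq p-V+\theta(pV+Vp)+\theta(1-\theta)pVp\\&\preceq p+\Big(\frac{\theta^2}2+\frac\theta{12}\Big)p^2-V+2V^2.\end{aligned}$$

The coefficient of $p^2$ is at most $\theta/3$. For scalars $x>-1$,

$$p_{\theta/2}(x)-p_\theta(x)=\frac\theta2\cdot\frac{1+\theta x}{1+\theta x/2}\,p_\theta(x)^2\ge\frac\theta3p_\theta(x)^2.$$

Hence $S_\theta(I+V|U)\preceq S_{\theta/2}(I|U)-V+2V^2$. Integrate and apply (4). ∎

## B Proofs from Section 4

### B.1 Proof of Lemma 4.1

We have $F_{t_0}^*\ge\Lambda/(1+\varepsilon)$ and $F_{t_0}(P^*)\le F_t(P^*)\le(1+\varepsilon)\Lambda$. Thus $F_t(P^*)-F_{t_0}(P^*)\le2\varepsilon\Lambda$, which is the second claim.

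Let $Q$ be the midpoint of the curve in Lemma A.1 from $B^0$ to $P^*$, and write $\delta_i=\delta(B_i^0,P_i^*)$. Expanding the square gives $\operatorname{tr}Q_i=1-\delta_i/2$. Convexity gives $F_{t_0}(Q)\le(1+\varepsilon)\Lambda$. Normalizing the factors of $Q$, we obtain

$$\frac\Lambda{1+\varepsilon}\le F_{t_0}^*\le(1+\varepsilon)\Lambda\prod_i(1-\delta_i/2).$$

Taking logarithms yields $\sum_i\delta_i\le4\varepsilon$. ∎

### B.2 Estimates for One Step

Write $\tau_i=\operatorname{tr}D_i$.

**Lemma B.1.** *At the start of each step,*

$$\pm(B_i-A_i^\ell)\preceq u_\ell B_i,\qquad\operatorname{tr}A_i^\ell\ge1,\qquad\chi_\ell+q_\ell+h_\ell\le u_\ell^2.$$

*During the step, $0\preceq D_i\preceq\beta B_i/2$ and $\tau_i\le\gamma\le1/18$. Anchors increase between resets.*

*Proof.* Assume the displayed bounds at the start of a step. Since $\sum_\ell w_\ell\le1/4$ and $u_\ell\le1/16$, we have $\pm(P_i-B_i)\preceq B_i/64$. Hence $\gamma=\langle\Gamma_i,P_i\rangle\le65\beta/64\le1/18$.

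The solution in item 3 is $D_i=\int_0^\infty e^{-sB_i^{-1}}\Gamma_ie^{-sB_i^{-1}}ds$, so $0\preceq D_i\preceq\beta B_i/2$. Also $\tau_i=\langle\Gamma_i,B_i\rangle/2\le\gamma$. Thus $B_i'$ is a density and $B_i'\succeq(1-\gamma)B_i$.

Item 4 increases the anchors and enforces $A_i^\ell\succeq(1-u_\ell)B_i$. Items 2–4 together preserve the bound $A_i^\ell\preceq B_i/(1-h_\ell)$, which holds after a reset. In particular, $\chi_\ell$ is always well defined. Item 5 restores the third displayed bound. Then $1/(1-h_\ell)\le1+u_\ell$, which completes the induction. ∎

For the next two lemmas, we fix one mode and drop its index.

**Lemma B.2.** *Let either $\theta\in[0,1/4]$ and $U\succ0$, or $\theta=-1$ and $U$ an anchor at the start of the step. Put $E=U-B$ and $C=B+\theta E$. Then*

$$\langle\Gamma,S_\theta(B|U)\rangle=2\operatorname{tr}(DC^{-1}E).\tag{5}$$

*For an orthogonal projection $\Pi$, let $\xi=\operatorname{tr}(\Pi EC^{-1}E)$. Let $\xi'$ be the same quantity with $B'$ in place of $B$. Then*

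$$2\operatorname{tr}(\Pi DC^{-1}E)\le\xi-(1-3\tau)\xi'+2\tau\big(\operatorname{tr}(\Pi E)-\theta\xi\big)+\beta\tau.\tag{6}$$

*Proof.* Identity (5) follows from $\Gamma=B^{-1}D+DB^{-1}$ and the symmetry of $S_\theta=BC^{-1}E$.

Let $\Delta=B'-B=D-\tau B$. In both cases $C\succeq\frac34B$, so $C'=C+(1-\theta)\Delta\succeq(1-3\tau)C$. Since $E'=E-\Delta$,

$$(1-3\tau)\xi'\le\xi-2\operatorname{tr}(\Pi\Delta C^{-1}E)+\operatorname{tr}(\Delta C^{-1}\Delta).$$

The last term is at most $\frac43\big(\operatorname{tr}(DB^{-1}D)-\tau^2\big)\le\beta\tau$. Finally, $\operatorname{tr}(\Pi BC^{-1}E)=\operatorname{tr}(\Pi E)-\theta\xi$. ∎

### B.3 A Potential for the Comparator

In some directions the comparator may exceed $B^0$ by an arbitrarily large factor. We isolate those directions and give them a separate potential. The resulting bound is linear in $\delta$, so it can be summed over the modes without losing a function of $k$.

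**Lemma B.3.** *Let $B^0,P^*$ be densities and $\delta=\delta(B^0,P^*)$. There exist $U\succeq P^*$ and a nonnegative function $\Psi$ on densities such that $\Psi(B^0)\le14000\,\delta$ and, in every step,*

$$\mathbb E_\theta\langle\Gamma,S_\theta(B|U)\rangle\le\Psi(B)-(1-3\tau)\Psi(B')+(8\delta+\beta)\tau.$$

*Proof.* **Construction of $U$.** Let $z=(B^0)^{-1/2}P^*(B^0)^{-1/2}$. Write $P^*=X+Q$, where

$$X=(B^0)^{1/2}\min(z,4)(B^0)^{1/2},\qquad Q\succeq0.$$

The scalar inequalities $(z-4)_+\le4(\sqrt z-1)^2$ and $(\min(z,4)-1)^2\le9(\sqrt z-1)^2$ give

$$\operatorname{tr}Q\le4\delta,\qquad\|(B^0)^{-1/2}(X-B^0)\|_F^2\le9\delta.$$

For $j\in\mathbb Z$, let $Q_j$ be the spectral part of $Q$ with eigenvalues in $(2^{j-1},2^j]$. Let $\Pi_j$ be the spectral projection of $B^0$ for $(0,2^j]$. Define

$$Q_{\rm lo}=2\sum_j\Pi_jQ_j\Pi_j,\qquad Q_{\rm hi}=2\sum_j\Pi_j^\perp Q_j\Pi_j^\perp,\qquad U=X+Q_{\rm lo}+Q_{\rm hi}.$$

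Then $Q\preceq Q_{\rm lo}+Q_{\rm hi}$ and $\operatorname{tr}(Q_{\rm lo}+Q_{\rm hi})=2\operatorname{tr}Q\le8\delta$. Hence $U\succeq P^*$ and $\operatorname{tr}U\le1+4\delta$. Also,

$$Q_{\rm hi}\preceq2\sum_j2^j\Pi_j^\perp\preceq4B^0.$$

Let $\Pi$ project onto the range of $Q_{\rm lo}$. Orthonormalize the ranges of the matrices $\Pi_jQ_j$ in increasing order of $j$. Stage $j$ adds at most $\operatorname{rank}Q_j$ vectors, all in the range of $\Pi_j$. Therefore

$$\operatorname{tr}(\Pi B^0)\le\sum_j2^j\operatorname{rank}Q_j\le8\delta,\qquad\operatorname{tr}(\Pi U)\le4\operatorname{tr}(\Pi B^0)+8\delta\le40\delta.\tag{7}$$

Since $Q_{\rm lo}\Pi^\perp=0$,

$$\|(B^0)^{-1/2}(U-B^0)\Pi^\perp\|_F^2\le18\delta+8\operatorname{tr}Q_{\rm hi}\le82\delta.\tag{8}$$

**Definition of $\Psi$.** With $E=U-B$ and $C=(1-\theta)B+\theta U$, put

$$\xi_\theta=\operatorname{tr}(\Pi^\perp EC^{-1}E),\qquad\psi_\theta=\operatorname{tr}(\Pi UC^{-1}U),\qquad a_\theta=24\sqrt\theta,$$

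$$\Psi(B)=\mathbb E_\theta\Big[\xi_\theta+\frac{2a_\theta}{(1-\theta)^2}\psi_\theta\Big]+2\operatorname{tr}(\Pi B).$$

We have $C\succeq\frac34B$, $\psi_\theta\le\operatorname{tr}(\Pi U)/\theta$ and $\mathbb E_\theta\theta^{-1/2}=4$. By (7) and (8),

$$\Psi(B^0)\le\big(\tfrac43\cdot82+344\cdot40+16\big)\delta\le14000\,\delta.$$

**The step inequality.** Split the trace in (5) using $I=\Pi^\perp+\Pi$. By (6),

$$2\operatorname{tr}(\Pi^\perp DC^{-1}E)\le\xi_\theta-(1-3\tau)\xi_\theta'+2\tau\big(4\delta+\operatorname{tr}(\Pi B)\big)+\beta\tau.\tag{9}$$

For the other part, use $E=(U-C)/(1-\theta)$ and Young's inequality:

$$2\operatorname{tr}(\Pi DC^{-1}E)\le\frac{a_\theta\operatorname{tr}(\Pi UC^{-1}DC^{-1}U)-(2-a_\theta^{-1})\operatorname{tr}(\Pi D)}{1-\theta}.$$

We have $C'\succeq(1-\tau)(C+(1-\theta)D)$ and $(1-\theta)D\preceq C$. Since $1/(1+x)\le1-x/2$ on $[0,1]$,

$$(1-\tau)C'^{-1}\preceq C^{-1}-\tfrac{1-\theta}2C^{-1}DC^{-1}.$$

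Moreover, $\mathbb E_\theta[(2-a_\theta^{-1})/(1-\theta)]\ge\frac94-\frac29>2$. Consequently,

$$\mathbb E_\theta\,2\operatorname{tr}(\Pi DC^{-1}E)\le\mathbb E_\theta\Big[\frac{2a_\theta}{(1-\theta)^2}\big(\psi_\theta-(1-\tau)\psi_\theta'\big)\Big]-2\operatorname{tr}(\Pi D).\tag{10}$$

Substitute $D=B'-B+\tau B$ in the last term of (10), and add the average of (9). The terms $\pm2\tau\operatorname{tr}(\Pi B)$ cancel. Every component of $\Psi(B')$ is nonnegative, so the claim follows. ∎

### B.4 Proof of Lemma 4.2

Fix a round $t$ of the phase, and consider any finite initial run of steps that use $M_{t_0+1},\dots,M_t$. Take $P^*$ from Lemma 4.1, and take $U_i,\Psi_i$ from Lemma B.3. Define

$$\Phi=\sum_i\Psi_i(B_i)+\sum_\ell w_\ell\chi_\ell\ge0.$$

Since $U_i\succeq P_i^*$, its initial value $\Phi_0$ satisfies

$$\Phi_0+\sum_{\text{steps}}f(U)\le56000\,\varepsilon+2\varepsilon\le\tfrac1{12}.\tag{11}$$

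**Updating $B$.** Put $V_i^\ell=B_i-A_i^\ell$ and $V_i=\sum_\ell w_\ell V_i^\ell$. The map $V\mapsto VB_i^{-1}V$ is operator convex and $\sum_\ell w_\ell\le1/4$, so

$$-V_i+2V_iB_i^{-1}V_i\preceq\sum_\ell w_\ell\big(-V_i^\ell+\tfrac12V_i^\ell B_i^{-1}V_i^\ell\big)\preceq\sum_\ell w_\ell S_{-1}(B_i|A_i^\ell).$$

Lemmas A.1 and A.2 now give

$$\gamma-f(U)\le\sum_i\mathbb E_\theta\langle\Gamma_i,S_\theta(B_i|U_i)\rangle+\sum_\ell w_\ell\sum_i\langle\Gamma_i,S_{-1}(B_i|A_i^\ell)\rangle.$$

Let primes denote values after item 3 and before item 4. Lemma B.2 with $\theta=-1$ and $\Pi=I$ gives

$$\sum_i\langle\Gamma_i,S_{-1}(B_i|A_i^\ell)\rangle\le\chi_\ell-(1-3\gamma)\chi_\ell'+2\gamma(q_\ell+\chi_\ell)+k\beta\gamma.$$

Combine this with Lemma B.3 and $q_\ell+\chi_\ell\le u_1^2$. The error terms total at most $(32\varepsilon+u_1^2/2+5k\beta/4)\gamma\le\gamma/10$. Hence

$$\tfrac9{10}\gamma+(1-3\gamma)\Phi'\le\Phi+f(U).$$

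If the right side is at most $1/12$, then $\gamma\le1/18$ implies $\Phi'\le1/10$. In that case,

$$\Phi'+\gamma/2\le\Phi+f(U).\tag{12}$$

**Updating the anchors.** Put $x_i=I-B_i^{-1/2}A_i^\ell B_i^{-1/2}$ and $\varphi(x)=x^2/(1+x)$. Then $\chi_\ell=\sum_i\operatorname{tr}(B_i\varphi(x_i))$. Item 4 replaces $x_i$ by $\min(x_i,u_\ell)$ and increases $q_\ell$ by $\sum_i\operatorname{tr}(B_i(x_i-u_\ell)_+)$. The function $\varphi$ is convex and $\varphi'(u_\ell)\ge u_\ell$. Thus $\chi_\ell$ falls by at least $u_\ell$ times the increase of $q_\ell$. A reset lowers $\chi_\ell$ to zero.

Items 4 and 5 therefore never increase $\Phi$. By (11) and induction, (12) holds in every step. If $\Theta$ is the total decrease of $\Phi$ caused by these two items, then

$$\Theta+\sum_{\text{steps}}\gamma\le\tfrac16.$$

At a reset of level $\ell$, we have $w_\ell(\chi_\ell+u_\ell q_\ell)+h_\ell>w_\ell u_\ell^3$. Summed over the resets of that level, the left side is at most $\Theta+\sum\gamma$. So there are at most $1/(w_\ell u_\ell^3)=2^{7\ell+8}$ resets.

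**Termination.** Since $B_i'\succeq(1-\gamma)(B_i+D_i)$, $D_i\preceq B_i$ and $\operatorname{tr}(B_i^{-1}D_i)=\operatorname{tr}\Gamma_i/2$,

$$\log\det B_i'\ge\log\det B_i-2d_i\gamma+\tfrac14\operatorname{tr}\Gamma_i.$$

A step that does not finish its round has $\operatorname{tr}\Gamma_i\ge\beta$ for some $i$. As $\det B_i\le1$, the phase has at most $80k\sum_i(d_i-\log\det B_i^0)$ such steps. ∎

### B.5 Proof of Lemma 4.3

All quantities are evaluated at the start of a step. Inequalities without a mode index hold in each mode.

**The chain.** For $1\le n\le L$, define

$$Y^n=A^n+\sum_{\ell<n}w_\ell(A^n-A^\ell),\qquad b_n=1+\sum_{\ell\le n}w_\ell\le\tfrac54.$$

Then

$$Y^1=A^1,\qquad Y^{n+1}-Y^n=b_n(A^{n+1}-A^n),\qquad P-Y^L=b_L(B-A^L).$$

Lemma B.1 gives $Y^n\succeq\frac78B$. Hence $P\preceq(1+2u_L)Y^L$, and $u_L\le1/k$ yields

$$P^\otimes\preceq e^2(Y^L)^\otimes.\tag{13}$$

Fix $1\le n<L$. Write $u=u_n$, $s=1/(2u)=2\cdot4^n$, $Y=Y^n$ and $J=Y^{n+1}-Y^n$. Then $\pm J\preceq\frac{25}{16}uB\preceq Y/s$.

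For numbers $x_i$ with $|sx_i|\le1$, the product $y=\prod_i(1+x_i)$ satisfies

$$y^s\le e^{s\sum_ix_i}\le\prod_i(1+sx_i+s^2x_i^2).$$

We also have $y\le e^{2^{-n}}+e^{-2^n}y^s$, because $(s-1)2^{-n}\ge2^n$. Apply both inequalities in a product eigenbasis of the matrices $Y_i^{-1/2}J_iY_i^{-1/2}$. This gives

$$(Y^{n+1})^\otimes\preceq e^{2^{-n}}Y^\otimes+e^{-2^n}\big(Y+sJ+s^2JY^{-1}J\big)^\otimes.\tag{14}$$

**An increasing majorant.** An *$n$-block* is a maximal run of steps between which no level $\ell\le n+1$ is reset. Bars denote values at the first step of the current block. Put

$$Q=A^n-\bar A^n,\qquad\widetilde Q=A^{n+1}-\bar A^{n+1}.$$

These matrices are PSD and increase within the block. The lower anchors also increase, so $Y\preceq\bar Y+\frac54Q$. In addition, $J=\bar J+b_n(\widetilde Q-Q)$.

The clock $h_n$ is at most $u^2$, so $Y\succeq\frac78(1-u^2)\bar B\succeq\frac34\bar B$. Also $Q,\widetilde Q\preceq\frac{17}{16}B\preceq\frac{17}{14}Y$. This implies $QY^{-1}Q\preceq\frac{17}{14}Q$, and likewise for $\widetilde Q$. Therefore

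$$\begin{aligned}JY^{-1}J&\preceq3\bar JY^{-1}\bar J+3b_n^2\big(QY^{-1}Q+\widetilde QY^{-1}\widetilde Q\big)\\&\preceq4\bar J\bar B^{-1}\bar J+6(Q+\widetilde Q).\end{aligned}$$

Since $s\ge8$, we conclude that $0\preceq Y+sJ+s^2JY^{-1}J\preceq Z^n$, where

$$Z^n=\bar Y+s\bar J+4s^2\bar J\bar B^{-1}\bar J+7s^2(Q+\widetilde Q).$$

Every factor of $Z^n$ increases within the block.

**Its trace.** Lemma B.1 gives

$$\sum_i(\operatorname{tr}\bar Y_i-1)\le\tfrac54u^2,\qquad\sum_i\operatorname{tr}\bar J_i\le\tfrac54u^2,\qquad\sum_i\operatorname{tr}(Q_i+\widetilde Q_i)\le2u^2,$$

$$\sum_i\operatorname{tr}(\bar J_i\bar B_i^{-1}\bar J_i)\le2b_n^2\cdot\tfrac{17}{16}(\bar\chi_n+\bar\chi_{n+1})\le4u^2.$$

As $su=1/2$, we obtain $\sum_i(\operatorname{tr}Z_i^n-1)\le8$. Hence $\operatorname{tr}(Z^n)^\otimes\le e^8$.

For $n=0$, set $Z^0=A^1$. It increases within $0$-blocks and has $\operatorname{tr}(Z^0)^\otimes\le e^{q_1}\le e^8$.

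**The cover.** Iterating (14) and using (13) gives

$$P^\otimes\preceq e^4\sum_{n=0}^{L-1}e^{-2^n}(Z^n)^\otimes.$$

Define

$$K=e^4\sum_{n=0}^{L-1}e^{-2^n}\sum_{n\text{-blocks so far}}(Z^n)^\otimes,$$

where each block contributes its value at its latest step. The increments of $K$ are separable by Section 2.2. Thus $K$ dominates the current $P^\otimes$ and all earlier ones.

By Lemma 4.2, the number of $n$-blocks is at most $1+\sum_{\ell\le n+1}2^{7\ell+8}\le2^{7n+16}$. Therefore

$$\operatorname{tr}K\le\kappa_0:=e^{12}\sum_{n\ge0}2^{7n+16}e^{-2^n}<\infty.$$

The number of Kronecker products in $K$ is $O(2^{7L})=O(k^{7/2})$. ∎

## C Proof of Theorem 3.4

Let $G_1,\dots,G_N$ be the standard basis of $\mathbb R^N$, where $N=2^k$, and let $G_{N+1}=5^{k/2}e_1^{\otimes k}$. Using the factors $I/2$ and $\operatorname{diag}(4/5,1/5)$, respectively, gives

$$F_N^*\le4^k,\qquad F_{N+1}^*\le2(25/4)^k.$$

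Write $c_T=\sum_{t\le T}\langle G_t,H_t^{-1}G_t\rangle$. Rescale all $H_t$ by one constant so that $H_N=P^\otimes$, where $P_i$ has eigenvalues $e^{\pm x_i}$ with $x_i\ge0$. Monotonicity gives

$$c_N\ge\operatorname{tr}H_N^{-1}=\operatorname{tr}H_N=\prod_i2\cosh x_i.$$

The hypothesis at $T=N$ thus implies $\sum_i\log\cosh x_i\le\log\rho$. The tangent to $\log\cosh$ at $1/5$ shows that $x\le1/5+5.1\log\cosh x$. Hence

$$\sum_ix_i\le k/5+5.1\log\rho.\tag{15}$$

Since $H_{N+1}\succeq H_N$, we can write $H_{N+1}=Q^\otimes$ with $Q_i\succeq P_i$. Indeed, the least eigenvalues of the matrices $P_i^{-1/2}Q_iP_i^{-1/2}$ have product at least one, and the factors can be rescaled to make them equal.

Let $y_i=(Q_i)_{11}$. Then $(Q_i^{-1})_{11}\ge1/y_i$, so

$$c_{N+1}\ge\max\Big(2^k,\prod_i\frac5{y_i}\Big)\ge\prod_i2^{2/7}(5/y_i)^{5/7}.$$

The weighted AM–GM inequality gives

$$\operatorname{tr}Q_i\ge y_i+e^{-x_i}\ge(7y_i/5)^{5/7}(7e^{-x_i}/2)^{2/7}.$$

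Multiplying these bounds and using the hypothesis at $T=N+1$, we get

$$7^k\exp\Big(-\tfrac27\sum_ix_i\Big)\le2\rho^2(25/4)^k.$$

Together with (15), this yields

$$3.46\log\rho\ge\big(\log\tfrac{28}{25}-\tfrac2{35}\big)k-\log2\ge0.056\,k-\log2.$$

Therefore $\rho\ge\frac45e^{k/64}$. ∎
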